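# Three Hops Are Necessary and Sufficient to Certify Biconnectivity in Random Planar Robot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot whose $k$-hop neighbors remain connected without it knows that it is not an articulation point. We ask how large $k$ must be for this test to succeed at every robot as soon as the network is biconnected. For $n$ robots placed independently and uniformly in a square, with a common communication radius, we prove that the answer is three, with probability tending to one as $n\to\infty$. At the biconnectivity radius, the one-hop test leaves $n^{0.608\ldots+o(1)}$ robots undecided, the two-hop test more than $n^{0.027}$, and the three-hop test none. No rule that uses only the positions within two hops, and never issues a wrong certificate, does better than the two-hop test. The proof compares the smallest empty area that can mislead a robot with the area of a communication disk.

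## I. Introduction

A team of robots keeps communicating after any single failure exactly when its network is biconnected. This is a global property, whereas each robot observes only its surroundings. It is therefore useful to know how far a robot must look to be certain that the team can do without it.

In [1], Zareh, Sabattini and Secchi give a two-stage procedure for a connected network. A robot whose neighbors form a connected graph is called *locally biconnected* and needs no further check. Every other robot weakens its links and estimates the third smallest eigenvalue of the resulting Laplacian of the whole network. Only the second stage is expensive. This raises two questions: how many robots reach that stage, and would a slightly wider first stage make it unnecessary?

The $k$-hop version of the first stage was introduced by Jorgić et al. [2]. In their experiments on random unit disk graphs with 500 nodes, the share of correct alarms exceeded 50%, 70% and 80% for one, two and three hops. Two-hop information is used to detect fragile robot configurations in [3], and $k$-hop articulation points are studied empirically in [4]. Cornejo and Lynch [5] show that no local test captures higher connectivity exactly in the worst case.

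For random deployments, the biconnectivity radius was determined by Penrose [6], [7]. Yi et al. [8] and Wan et al. [9] showed that empty lenses govern the relative neighborhood graph and greedy routing, at about 1.6 times the connectivity radius. The same lens gives our one-hop constant. At bounded mean degree, Gorski [10] shows that cycles whose diameter is logarithmically many communication radii are needed to generate the null-homologous cycles. We know of no earlier threshold result for the two-hop or three-hop test.

In this paper we show that, for uniform deployments in a square and with probability tending to one, three hops certify biconnectivity at the exact radius where it first holds, and two hops do not. An isolated robot requires an empty disk, of area $\pi$ when the communication radius is one. We find an empty region of area below $3.055$ that misleads the two-hop test, and we prove that misleading the three-hop test takes more than $\pi$.

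Section II fixes the model and Section III states the problem. Section IV contains the results, Section V the two explicit constructions, and Section VI the open questions. The main geometric inequality is proved in the Appendix.

## II. Preliminaries

We identify the plane with $\mathbb C$. We write $\|x\|$ for the norm, $|S|$ for area and $\#S$ for cardinality. The open and closed unit disks centered at $x$ are $B(x)$ and $\bar B(x)$.

The nodes are $n$ independent uniform points of $[0,1]^2$. In the $R$-disk graph $\mathcal G(n,R)$, two nodes are adjacent when their distance is at most $R$. The same points are used for all $R$, and we put
$$\tau(R)=nR^2/\log n .$$
An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

A node $v$ is an *articulation point* if two of its neighbors lie in different components of $\mathcal G-v$. A connected graph without articulation points is *biconnected*. Let $R_*$ be the least radius at which $\mathcal G(n,R)$ is biconnected.

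**Lemma 1** (Penrose [6], [7]). *$\tau(R_*)\to1/\pi$ in probability.*

## III. Problem Statement

Let $\mathcal N_v^k$ be the set of nodes other than $v$ within $k$ hops of $v$.

**Definition 1.** A node $v$ is *$k$-locally biconnected* if the subgraph induced on $\mathcal N_v^k$ has at most one component. It is a *$k$-false alarm* if it is neither $k$-locally biconnected nor an articulation point.

For $k=1$ this is the local biconnectivity of [1]. A $k$-locally biconnected node is never an articulation point, and it is also $(k+1)$-locally biconnected.

**Remark 1.** No other use of the same information certifies more nodes. Suppose $v$ is not $k$-locally biconnected, and delete every robot more than $k$ hops away. The $k$-hop view of $v$, positions included, is unchanged, and $v$ is now an articulation point of a connected $R$-disk graph. A rule that depends only on this view and is never wrong therefore cannot certify $v$.

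**Problem 1.** Find the least $k$ for which, w.h.p., every node is $k$-locally biconnected at every radius $R\ge R_*$. For smaller $k$, count the false alarms and find the radius at which they disappear.

## IV. Main Contribution

The solution has four steps.

a) We describe a false alarm by a planar configuration called a barrier, and bound its empty area (Theorem 1).

b) We show that every false alarm forces such an empty area (Proposition 1).

c) We show that barriers of small empty area occur many times (Proposition 2).

d) We compare the resulting thresholds with $R_*$ (Theorem 2 and Corollary 1).

**Definition 2.** A *$k$-barrier* is a family of closed sets $X_j\subset\mathbb C$, called *classes* and indexed modulo $2k+2$, such that $X_0=\{v\}$ is a single point and:

- **(B1)** $\|x-y\|\ge1$ whenever $x\in X_j$, $y\in X_l$ and $j-l\not\equiv0,\pm1$. We call such indices *incompatible*.
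- **(B2)** There are points $a_j\in X_j$ and $b_j\in X_{-j}$, $0\le j\le k$, with $\|a_j-a_{j-1}\|\le1$ and $\|b_j-b_{j-1}\|\le1$ for $1\le j\le k$.

The *void* of the barrier is $E=\mathbb C\setminus\bigcup_jX_j$. The barrier is *strict* if the inequalities in (B2) are strict. Let $c_k$ be the infimum of $|E|$ over strict $k$-barriers.

**Theorem 1.** *We have $c_1<c_2<\pi<c_3$. More precisely,*
$$c_1=\frac{2\pi}3-\frac{\sqrt3}2=1.228\ldots,\qquad \sqrt3\le c_2\le\frac{4\pi}3+\frac{\sqrt3}2-2=3.0548\ldots$$

*Proof.* The upper bounds on $c_1$ and $c_2$ are Examples 1 and 2. The bounds $c_2\ge\sqrt3$ and $c_3>\pi$ are proved in the Appendix. It remains to bound $c_1$ from below.

Take a 1-barrier with $v=0$. The circle of radius $\rho<1$ about $0$ lies in $E\cup X_1\cup X_{-1}$. If it misses $X_1$, its intersection with $B(a_1)$ is void, and this arc has angle at least $2\arccos(\rho/2)$. The same holds, with $b_1$, if it misses $X_{-1}$.

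If it meets both classes, it contains two disjoint void arcs whose chords have length at least one. Their total angle is at least $4\arcsin(1/(2\rho))$. This is again at least $2\arccos(\rho/2)$, since the comparison reduces to $(1-\rho)(1+\rho-\rho^2)\ge0$. Hence
$$|E|\ge\int_0^12\rho\arccos(\rho/2)\,d\rho=\frac{2\pi}3-\frac{\sqrt3}2.\qquad\blacksquare$$

The next proposition uses the standard discretization of random geometric graphs [7]. The sides of the square are handled by reflection.

**Proposition 1.** *Fix $k\le3$, $0<c<c_k$ and $t>0$. If $tc>1$, then w.h.p. there is no $k$-false alarm at any $R$ with $\tau(R)\ge t$. If $tc<1$, then w.h.p. there are at most $n^{1-tc}\log^2n$ at every such $R$.*

*Proof.* Define $R_0$ and $R_1$ by $\tau(R_0)=t$ and $\tau(R_1)=t+100$.

*Large radii.* Tile the square by equal square cells of diameter between $R_1/5$ and $R_1/4$. W.h.p. each cell holds at least two nodes. Let $R\ge R_1$, and let $a$ be a neighbor of a node $v$. Some node other than $v$ lies within $R/4$ of $v+(a-v)/4$. That node is within $R$ of $a$ and within $R/2$ of $v$. The nodes within $R/2$ of $v$ form a clique, so $v$ is 1-locally biconnected.

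*Radii in $[R_0,R_1)$.* Fix a small $\epsilon>0$ and use cells of diameter between $\epsilon R_0/2$ and $\epsilon R_0$. The *window* of a cell $Q$ consists of the cells within distance $(k+3)R_1$ of $Q$. Let $h\le2$ be the number of sides of the square within that distance. We claim that if $Q$ contains a $k$-false alarm $v$, then the empty cells of its window have total area at least $2^{-h}cR_0^2$.

Increase $R$ slightly, without changing the graph, so that all edges are shorter than $R$. Rescale and translate so that $R=1$ and $v=0$. Let $A$ be the set of neighbors of $v$ in one component of $\mathcal N_v^k$, and let $A'$ be the set of its other neighbors. Both are nonempty.

Write $d$ for distance in $\mathcal G-v$. A path of length at most $2k-1$ between neighbors of $v$ stays in $\mathcal N_v^k$, so $d(A,A')\ge2k$. This distance is finite because $v$ is not an articulation point. Give $v$ the label $0$, and give any other node $x$ the label
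$$\begin{cases}1+d(x,A)&\text{if }d(x,A)<k,\\ -1-d(x,A')&\text{if }d(x,A')<k,\\ k+1&\text{otherwise.}\end{cases}$$
Nodes with incompatible labels are not adjacent. A shortest path from $A$ to $A'$ supplies nodes $a_j,b_j$ that satisfy (B2) strictly.

Let $Y_0=\{0\}$. For $j\ne0$, let $Y_j$ be the union of the closed cells containing a node of label $j$. The $h$ nearby sides bound a plane, half-plane or quadrant containing the square. Add to $Y_{k+1}$ all points of this region of norm at least $k+2$. Sets with incompatible indices are now at distance at least $1-2\epsilon$.

Extend each $Y_j$, $j\ne0$, by reflection in the $h$ sides. Reflecting one of two points on the same side of a line does not decrease their distance, so the separation persists. If $w$ is the area of the empty cells in the window, the uncovered part of the plane has area at most $2^h(w+\epsilon^2)$.

Dilate the sets by $s=1/(1-2\epsilon)$, so that (B1) holds. Then insert each undilated point $z\in\{a_j,b_j:1\le j\le k\}$ in its class, and delete $B(z)$ from the incompatible classes. Those classes already avoid $B(sz)$, so each insertion uncovers area at most $2\|sz-z\|\le2k(s-1)$. No inserted point is deleted. The result is a strict barrier, and therefore
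$$c_k\le2^hs^2(w+\epsilon^2)+4k^2(s-1).$$
For small $\epsilon$ this gives $w\ge2^{-h}c$, which proves the claim.

A window has a bounded number of cells, so it contains this much empty area with probability $O(n^{-tc/2^h})$. There are $O(n)$, $O(\sqrt n)$ and $O(1)$ cells with $h=0,1,2$ respectively. The expected number of cells whose window contains this much empty area is thus
$$O\big(n^{1-tc}+n^{(1-tc)/2}+n^{-tc/4}\big).$$
W.h.p. every cell holds $O(\log n)$ nodes. Markov's inequality gives both statements. $\blacksquare$

**Proposition 2.** *Fix $k$, $c>c_k$ and $0<t<1/c$. There is an open interval $I$ containing $t$ such that, w.h.p., at every $R$ with $\tau(R)\in I$, at least $n^{1-tc}$ nodes are not $k$-locally biconnected.*

*Proof.* Choose a strict barrier with $v=0$ and $|E|<c'<c$. After a slight dilation we may assume, for some $\eta>0$, that the distances in (B1) are at least $1+\eta$ and those in (B2) are at most $1-\eta$. Choose $\epsilon<\min(\eta/3,1/(k+1))$ so that the disks of radius $\epsilon$ about $0,a_1,b_1$ are disjoint and $|E|+3\pi\epsilon^2<c'$.

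First let the nodes form a Poisson process of intensity $n$. Take $\sqrt{t\log n/n}$ as the unit of length. Place $\Theta(n/\log n)$ disjoint disks of radius $k+1$ in the square, and center a copy of the barrier at each. Call such a disk *successful* if each of its three small disks holds exactly one node and no other node of the disk lies in the void. For large $n$ this has probability at least $n^{-tc'}$.

In a successful disk, label the three special nodes $0,1,-1$, and label each other node by a class containing it. Let $1-\epsilon<R<1+\epsilon$. Then incompatible labels are not adjacent, and the central node is adjacent to the other two special nodes. Its $k$-hop neighbors lie in the disk and have labels in $\{1,\dots,k\}$ or in $\{-k,\dots,-1\}$. Both groups are nonempty and no edge joins them. So the central node is not $k$-locally biconnected.

The disks are independent. By Chernoff's bound, fewer than $n^{1-tc}$ succeed with probability at most $\exp(-n^{\gamma})$ for some $\gamma>0$. Conditioning on having exactly $n$ nodes multiplies this by $O(\sqrt n)$. $\blacksquare$

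We can now state the main result.

**Theorem 2.** *Fix $\delta>0$. For $n$ independent uniform nodes in the unit square, the following hold w.h.p.*

1. *For $k\le3$ and every $R$ with $\tau(R)\ge1/c_k+\delta$, there is no $k$-false alarm.*
2. *For $k\le2$ and every $R\ge R_*$ with $\tau(R)\le1/c_k-\delta$, the number of $k$-false alarms lies between $n^{1-c_k\tau(R)-\delta}$ and $n^{1-c_k\tau(R)+\delta}$.*

*Proof.* Part 1 is Proposition 1 with $c$ close to $c_k$.

For part 2, Lemma 1 confines $\tau(R)$ w.h.p. to the compact interval $[1/(2\pi),1/c_k-\delta]$. The upper bound follows from Proposition 1, applied on a sufficiently fine finite grid of values $t$ with $c$ slightly below $c_k$. For the lower bound, take $c$ slightly above $c_k$ and cover the interval by finitely many sufficiently short intervals from Proposition 2. There are no articulation points when $R\ge R_*$, so every node counted there is a false alarm. $\blacksquare$

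Since $1/c_3<1/\pi<1/c_2$ and $1.014^2c_2<\pi$, Lemma 1 and Theorem 2 solve Problem 1.

**Corollary 1.** *For $n$ independent uniform nodes in the unit square, the following hold w.h.p.*

1. *For all $R$ simultaneously, $\mathcal G(n,R)$ is biconnected if and only if it is connected and every node is 3-locally biconnected.*
2. *There is a 2-false alarm at every $R\in[R_*,1.014R_*]$, and there are more than $n^{0.027}$ at $R_*$.*
3. *At $R_*$ there are $n^{1/3+\sqrt3/(2\pi)+o(1)}$ nodes that are not 1-locally biconnected. The last such node disappears at radius $(\sqrt{\pi/c_1}+o(1))R_*$, where $\sqrt{\pi/c_1}=1.599\ldots$*

**Remark 2.** Part 3 counts the robots that must run the global eigenvalue check of [1]. By part 1, w.h.p. it suffices instead for each robot to test whether the subgraph on $\mathcal N_v^3$ has positive algebraic connectivity. When $\tau(R)$ is bounded, w.h.p. all these subgraphs have $O(\log n)$ nodes.

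## V. Examples

**Example 1 (one hop).** For $1/2<t<1$ take
$$v=0,\quad X_1=\{t\},\quad X_2=\mathbb C\setminus B(0),\quad X_3=\bar B(0)\setminus B(t),$$
with $a_1=t$ and $b_1=-1/2$. This is a strict 1-barrier whose void lies in $B(0)\cap B(t)$. Letting $t\to1$ gives $c_1\le2\pi/3-\sqrt3/2$.

**Example 2 (two hops).** A neighbor of $v$ with no other link requires an empty disk. We return a horn-shaped part of this disk to the network, and empty two smaller regions to keep the horn hidden from the other neighbors of $v$.

Write $Y^+=\bigcup_{y\in Y}B(y)$. Put $u=e^{i\pi/6}$, $U=B(0)\cup B(-1)$, and
$$S=\{x\in\bar B(0):\operatorname{Re}x\ge0,\ \|x\pm i\|\ge1\},\qquad P=\bar B(-1)\setminus B(0).$$
Take $v=-1$ and
$$X_1=\{0\},\quad X_2=S,\quad X_3=\mathbb C\setminus(U\cup P^+),\quad X_4=\mathbb C\setminus(U\cup S^+),\quad X_5=P.$$
Arguments of points of $S$ lie in $[-30^\circ,30^\circ]$, and those of $P$ lie in $[120^\circ,240^\circ]$. Hence $\|p-s\|\ge\|p\|\ge1$ for $p\in P$ and $s\in S$. The other cases of (B1) are immediate. For (B2), take $a_1=0$, $a_2=1/2$, $b_1=-3/2$ and $b_2=-9/4$.

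The void is $(B(0)\setminus S)\cup W$, where $W=(P^+\cap S^+)\setminus U$, and
$$|S|=\int_0^12\rho\arcsin(\rho/2)\,d\rho=\frac{\sqrt3}2-\frac\pi6 .$$

We claim that every $x\in W$ with $\operatorname{Im}x\ge0$ lies in $B(u)\cap B(iu)$. We have $\|x\|\ge1$. From $x\in P^+$ we get $\operatorname{Re}x<1/2$, so $\arg x>60^\circ$. From $x\in S^+$ we get $\arg x<120^\circ$ and $\langle x,iu\rangle<1$. In particular $\operatorname{Im}x>\sqrt3/2$. Now recall that the point of a circular arc nearest to $x$ is an endpoint, unless the ray from the center through $x$ meets the arc.

- By symmetry, a nearest point of $S$ lies on the arc about $0$ from $\bar u$ to $u$, or on the arc about $i$ from $0$ to $u$. The ray misses the first arc. It can meet the second only if $x$ lies in the triangle $0,u,i$. That would force $x=i$, which is not in $S^+$. Since $\|x\|\ge1$, the nearest point is $u$.
- The set $P$ is bounded by two arcs, about $0$ and about $-1$, joining $iu$ to its conjugate. The ray misses the first arc. If it met the second, then $x=iu+\alpha e^{i\pi/3}+\beta iu$ with $\alpha,\beta\ge0$, contrary to $\langle x,iu\rangle<1$. So the nearest point is $iu$.

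This proves the claim. In polar coordinates,
$$|(B(u)\cap B(iu))\setminus B(0)|=\int_{\pi/4}^{\pi/3}(4\cos^2\psi-1)\,d\psi=\frac\pi{12}+\frac{\sqrt3}2-1 .$$
The set $W$ is symmetric about the real axis, so
$$|E|=\pi-|S|+|W|\le\frac{4\pi}3+\frac{\sqrt3}2-2 .$$
To make the barrier strict, move $v$ to $-1+\epsilon$ and delete $B(v)$ from $X_2,X_3,X_4$. This adds at most $2\epsilon$ to the void, and the bound on $c_2$ follows.

## VI. Conclusions and Future Work

For uniform deployments in a square, three is w.h.p. the least number of hops that certifies biconnectivity from the moment it holds. The results are asymptotic. The two-hop obstruction found here has a small margin and need not be visible in teams of practical size.

We have not determined $c_2$ or $c_3$, and our proof gives no explicit lower bound on $c_3-\pi$. The problem is also open for robots in three dimensions, where we do not know whether two hops suffice.

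## Appendix

We prove $c_3>\pi$, and obtain $c_2\ge\sqrt3$ on the way. The steps are as follows.

a) We measure the void by counting its points in a randomly translated triangular lattice, as in Blichfeldt's principle [11].

b) We classify the positions in which at most three lattice points are void.

c) We find additional void just outside $B(a_1)$.

d) We orient the lattice so that the void contains at least as many lattice points as $B(v)$, and sometimes more.

The classes of a 3-barrier are numbered $0,\dots,7$. The *mirror image* of a statement is obtained by exchanging $X_j$ with $X_{8-j}$, and $a_j$ with $b_j$. Put
$$A=X_1\cap\bar B(v),\qquad A'=X_7\cap\bar B(v).$$

### The lattice

Let $T$ be a triangular lattice with unit edges. A point $x$ *sees* the lattice points of $T(x)=T\cap\bar B(x)$. For a lattice triangle $\Delta$ we use the following terms.

- Its *apexes* are the third vertices of the three triangles that share an edge with it.
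- Its *core* $C(\Delta)$ is the set of its points that see no apex. Equivalently, these are the points that see only the vertices of $\Delta$. The core is open, and its closure meets $\partial\Delta$ exactly in the vertices. Its area is $\sqrt3-\pi/2<0.162$.
- The six edges at a lattice point $m$ cut $\bar B(m)$ into six closed *sectors*. A sector has diameter one, so each of its points sees its three lattice points. If $m$ is a vertex of $\Delta$, the *back sector* at $m$ is the sector vertically opposite to $\Delta$.
- The *front rhombus* at $m$ is the union of $\Delta$ and the triangle across the edge opposite $m$.

The back sector and the front rhombus at $m$ lie in opposite $60^\circ$ cones bounded by lattice lines. This gives:

**(D)** If one point lies in each, and at least one of the two is on no lattice line, then their difference is not parallel to a lattice line.

Given a barrier, call $T$ *generic* if $v$ is on no lattice line, $v$ is not at distance exactly one from any lattice point, and every lattice point is a Lebesgue density point of each class containing it. For any orientation, almost every translate is generic. We consider only generic positions. Then $T(v)$ consists of the vertices of the triangle containing $v$ and at most one apex, because two apexes are at distance two.

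Put $M=T\cap E$, and label each point of $T\setminus M$ by a class containing it. No label is $0$. If a density point of $X_l$ is within distance one of $x$, then some point of $X_l$ is at distance less than one from $x$. So (B1) gives:

**(L)** A point of $X_j$ sees only the labels $j-1,j,j+1$, read cyclically. In particular, the labels, as integers in $\{1,\dots,2k+1\}$, change by at most one along each edge of $T\setminus M$.

Averaging over the translates of $T$, with the orientation fixed, gives
$$\mathbb E\,\#M=\tfrac2{\sqrt3}|E|,\qquad \mathbb E\,\#T(v)=\tfrac2{\sqrt3}\,\pi .\tag{1}$$

**Lemma 2.** *Two points $x,x'$ with $\|x-x'\|\le1$ see a common lattice point.*

*Proof.* Suppose not. Then the segment $xx'$ contains no lattice point and lies in no single triangle. It therefore crosses a sequence of lattice edges, in which consecutive edges share a vertex.

We use the familiar crossing property of unit disk graphs. When two segments of length at most one cross, the endpoint nearest the crossing is within distance one of both ends of the other segment. Here that endpoint cannot be a lattice point. So each crossed edge has both ends seen by $x$, or both ends seen by $x'$. Consecutive edges must be seen by the same point. But $x$ sees the first edge and $x'$ sees the last, a contradiction. $\blacksquare$

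*Proof that $c_2\ge\sqrt3$.* Suppose $\#M\le1$ for a 2-barrier. Then $T(v)\setminus M$ is nonempty and connected, so by symmetry we may assume all its labels are $5$. The point $a_1$ sees only labels at most $2$. A common point $m$ of $T(v)$ and $T(a_1)$ is therefore void. Each of these two sets contains an edge of the hexagon around $m$. Any two such edges are within two steps of each other, contrary to (L). Thus $\#M\ge2$, and (1) gives $|E|\ge\sqrt3$. $\blacksquare$

**Lemma 3.** *Let $Z$ be the 9-cycle of lattice points surrounding a triangle $\Delta$. Let $x,x'\notin C(\Delta)$ each be within distance one of some point of $C(\Delta)$. Suppose $T(x)\cap Z$ and $T(x')\cap Z$ are at least four steps apart along $Z$. Then, for some vertex $m$ of $\Delta$, one of $x,x'$ lies in the back sector at $m$ and the other in the front rhombus at $m$. The vertex $m$ and the role of $x$ are determined by $T(x)\cap Z$.*

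*Proof.* Along $Z$, the three apexes alternate with three *pairs*. A pair consists of the two outer lattice points of a back sector.

By Lemma 2, $x$ lies in a sector at a vertex of $\Delta$. If this is the back sector, $x$ sees its pair. Otherwise $x$ sees an apex: four of the other sectors contain an apex, and the fifth consists of $C(\Delta)$ and points that see an apex. The same holds for $x'$.

Two apexes are at most three steps apart, and two pairs at most two. An apex $y$ is four steps away only from the pair at the vertex $m$ opposite to it. Hence one of our points sees on $Z$ only this pair, and lies in the back sector at $m$. The other sees on $Z$ only $y$, so its sector is built on one of the two triangles of the front rhombus at $m$. It lies in this rhombus, since each triangle sharing an edge with the rhombus has a vertex in $Z\setminus\{y\}$. $\blacksquare$

### Positions with at most three void points

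From now on the barrier is a 3-barrier.

**Lemma 4.** *If $\#M\le3$, then $\#M=3$, and (i), (ii) or the mirror image of (ii) holds.*

*(i) The point $v$ lies in the core of a triangle $\Gamma$. For all $a\in A$ and $b\in A'$, at least one of $a,b$ lies in $C(\Gamma)$ or in a back sector of $\Gamma$.*

*(ii) The set $M$ is the vertex set of a triangle $\Delta$, with $A\subset C(\Delta)$ and $v\notin C(\Delta)$. All labels seen by $v$ are $7$.*

*Proof.* Suppose first that $T(v)\subset M$. Then $M$ is the vertex set of a triangle $\Gamma$ and $v\in C(\Gamma)$. A point $a\in A$ sees only labels at most $2$, and a point $b\in A'$ only labels at least $6$. If neither is in $C(\Gamma)$, then (L) and Lemma 3 place one of them in a back sector. So (i) holds.

Now suppose $T(v)\not\subset M$. The set $T(v)\setminus M$ is connected, unless it consists of two points on opposite sides of an edge with both ends void. In that case two disjoint paths of length four join them around this edge, and the third void point blocks at most one. So $v$ cannot see both labels $1$ and $7$. By symmetry, assume it sees only $7$.

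Let $a\in A$ satisfy $T(a)\not\subset M$. By (L), the sets $T(a)\setminus M$ and $T(v)\setminus M$ are at least five steps apart in $T\setminus M$. By Lemma 2, $a$ and $v$ see a common point $m$, which must be void.

The lattice points surrounding the component of $m$ in $M$ form a cycle $Z$ disjoint from $M$. Its length is 6 for a single point, 8 for an edge, 9 for a triangle, and 10 for a path of three points. Both $a$ and $v$ see a point of $Z$. Indeed, the sector at $m$ containing either of them has a lattice point on $Z$ unless its triangle is $M$, and in that case the point is outside the core and sees an apex.

It follows that $Z$ has length 10 and $M$ is a path. Moreover $T(v)\cap Z=\{y\}$ and $T(a)\cap Z=\{y'\}$ are single points. Considering the two sectors again, each of $y,y'$ forms a triangle with an edge of $M$ at $m$. Three possibilities are excluded.

- If $y$ and $y'$ form triangles with a common edge of $M$, they are at most four steps apart around an end of $M$. So they use different edges, and $m$ is the middle point.
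- If $M$ is bent, the previous case excludes the point adjacent to all of $M$. The two remaining candidates are two steps apart.
- If $M$ is straight and $y,y'$ are on the same side, they are adjacent.

So $M$ is straight, and $v$ and $a$ lie in opposite sectors at $m$. Let $\Gamma$ be the triangle of the sector containing $v$. All its apexes are in $Z\setminus\{y\}$, so $v\in C(\Gamma)$, and $a$ is in a back sector of $\Gamma$.

If $M$ is not a triangle, this argument applies to every $a\in A$ and gives (i). If $M$ is a triangle, it shows that $T(a)\subset M$ for every $a\in A$, which gives (ii). $\blacksquare$

### Void outside the disk of $a_1$

**Lemma 5.** *If $A\subset\bar B(a_1)$, then $|E\setminus\bar B(a_1)|>0.166$.*

*Proof.* Put $a_1=0$. Since $\|a_2-v\|\ge1$, one of $a_2,v$ has norm in $[1/2,1]$. Let $p=a_2$ if $\|a_2\|\ge0.3$, and $p=a_3$ otherwise. Let $q=v$ if $\|v\|\ge0.3$, and $q=b_1$ otherwise. At most one replacement is made, and a replacement has norm in $[1,1.3]$. Thus one of $p,q$ has norm in $[0.5,1]$ and the other in $[0.3,1.3]$.

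Outside $\bar B(0)$, the classes meeting $B(p)$ have index at most $3$, or at most $4$ if $p=a_3$. Those meeting $B(q)$ have index $7$ by the hypothesis, or at least $6$ if $q=b_1$. The difference is always at least three. So, outside $\bar B(0)$, every route from $B(p)$ to $B(q)$ with at most two steps of length less than one contains a void point.

Consider the circle of radius $r\in(1,1.18]$ about $0$. One of the two disks contains an arc $J$ of half-angle $53^\circ$, and the other contains an arc $I$ of half-angle $47^\circ$. To verify this, note that $r^2+t^2-2rt\cos\phi$ is convex in $(r,t)$. It is less than one at the corners of $[1,1.18]\times[0.5,1]$ for $\phi=53^\circ$, and at the corners of $[1,1.18]\times[0.3,1.3]$ for $\phi=47^\circ$.

Let $\sigma=1.03/r$ radians, which is less than $60^\circ$. A step of angle $\sigma$ has length at most $2.36\sin(1.03/2.36)<1$. The two angular gaps between $I$ and $J$, counted negatively in case of overlap, satisfy $g_1+g_2=160^\circ$. For either gap, measure angles from the corresponding end of $I$ toward $J$, and consider triples $\theta,\theta+\sigma,\theta+2\sigma$.

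- Suppose some $g_l\le\sigma$. For every $\theta\in(-\sigma,0)$, the triple starts in $I$ and has a point in $J$. These triples are disjoint, so the void has angular measure at least $\sigma$.
- Suppose both gaps exceed $\sigma$. For each gap, take $\theta\in(g_l-2\sigma,0)$ when this interval is nonempty. The triple starts in $I$, has its middle point in the gap, and ends in $J$. The two parameter intervals have total length at most $\max(\sigma,4\sigma-160^\circ)<94^\circ$, so all the triples are disjoint. The void has angular measure at least $4\sigma-160^\circ$.

The void part of the circle therefore has length at least $\min(1.03,\ 4.12-8\pi r/9)$. This function of $r$ is concave, equals $1.03$ at $r=1$, and exceeds $0.82$ at $r=1.18$. Its integral is at least $0.18\,(1.03+0.82)/2>0.166$. $\blacksquare$

### Proof that $c_3>\pi$

We first show that every 3-barrier, strict or not, has $|E|>\pi$. Suppose that $|E|\le\pi$.

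*Consequences of (ii).* Let $K=\bar B(a_1)\cap(X_1\cup X_2)$. This compact set contains $a_2$, and it contains every non-void point of $B(a_1)$ other than $v$.

Suppose (ii) holds for some position of $T$. If $K\subset C(\Delta)$, then $|E\cap B(a_1)|>\pi-0.162$. Since $A\subset C(\Delta)\subset B(a_1)$, Lemma 5 would then give $|E|>\pi$. So $K\not\subset C(\Delta)$.

Points of $K$ see only labels at most $3$, while $v$ sees only $7$. Apply Lemma 3 to $v$ and each point of $K\setminus C(\Delta)$. For some vertex $m$ of $\Delta$, one of the following holds.

- **(α)** The point $v$ is in the back sector at $m$, and $K$ lies in the front rhombus at $m$.
- **(β)** The point $v$ is in the front rhombus at $m$, and $K\setminus C(\Delta)$ is a nonempty subset of the back sector at $m$.

In either case $|K|\le\sqrt3/2$.

Suppose that (ii) and its mirror image both occur, for any two positions of $T$. Since $\|a_1-b_1\|\ge1$, we would have
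$$|E|\ge|B(a_1)\cup B(b_1)|-\sqrt3\ge\frac{4\pi}3-\frac{\sqrt3}2>\pi .$$
By symmetry we may therefore assume that the mirror image of (ii) never occurs.

*Choice of orientation.* Let $p$ be a point of $K$ farthest from $v$. Then $\|p-v\|\ge\|a_2-v\|\ge1$. Orient $T$ so that $p-v$ is parallel to a lattice line. By (D), case (α) is impossible.

In case (β), the two vertices of $\Delta$ other than $m$ are within distance one of $v$. So every point of $C(\Delta)$ is at distance less than $\max(1,\|m-v\|)$ from $v$. Every point of the back sector is at distance at least $\|m-v\|$ from $v$. Hence $p$ lies in the back sector, again contrary to (D).

With this orientation, Lemma 4 shows that $\#M\le3$ implies (i), and then $\#M=\#T(v)=3$. Since $\#T(v)\le4$, we obtain
$$\#M\ge\#T(v)\quad\text{for almost every translate.}\tag{2}$$

*Strict inequality.* If $A=\{v\}$, then $a_1=v$ and $B(v)\setminus\{v\}$ is void, so Lemma 5 gives $|E|>\pi$. The same applies to $A'$. We can thus choose $a\in A$ and $b\in A'$, both different from $v$.

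Keep $T$ fixed with a vertex at $0$, and translate the barrier instead. The lattice lines through $0$ bound three open double cones. One of them, $O$, contains neither $a-v$ nor $b-v$. Let $\Gamma$ be a triangle at $0$ whose interior lies in $O$. We claim that (i) fails for all generic positions with $v\in C(\Gamma)$ sufficiently close to $0$.

Let $w$ be either of the fixed vectors $a-v$ and $b-v$. The point $v+w$ is not in the back sector at $0$, because $w\notin O$. Suppose that, along a sequence $v\to0$, it lies in $C(\Gamma)$ or in one of the other two back sectors. Those two sectors meet $\bar B(0)$ only in vertices of $\Gamma$, and $\overline{C(\Gamma)}\setminus O$ consists of the vertices. Since $w\ne0$, the limit shows that $w$ is a unit lattice vector. But then $v+w$ is not in $C(\Gamma)$, where all distances are less than one, and by (D) it is in no back sector. This proves the claim.

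These positions have positive measure, and in them $\#M\ge4>3=\#T(v)$. Together with (1) and (2), this gives $|E|>\pi$, a contradiction.

*Compactness.* Take strict 3-barriers with $v=0$ and voids $E_l$ such that $|E_l|\to c_3$. Pass to a subsequence along which the points $a_j,b_j$ converge and each class converges in the Kuratowski sense, possibly to the empty set. Conditions (B1) and (B2) pass to the limit, which is therefore a 3-barrier. Every point of its void $E$ lies in $E_l$ for all large $l$. By Fatou's lemma, $c_3\ge|E|>\pi$. $\blacksquare$
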